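# Secure Platooning Without Communication Under GPS Attacks of Any Density Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a platoon can be secured against GPS spoofing when its vehicles exchange no messages. We consider $N$ double integrators with bounded noise and no actuator limits. They follow a common known plan, and each has attack-free relative measurements of the vehicles directly ahead and behind. The attacked GPS readings are arbitrary. The attacked set may change at every step, provided that it contains at most $\rho N$ vehicles and at most $\rho\ell+b$ of any $\ell$ consecutive ones.

For every $\rho<1/2$, we give a local control law that depends on neither $N$ nor $b$ and uses no observer or detector. From any initial state, it brings the speed and spacing errors to $O(b)$ and the position errors to $O(b^2)$ in finite time, uniformly in $N$. If the process noise bound is positive and $b\le\rho N$, no deterministic controller that communicates over a bounded number of vehicles per step improves these orders. At $\rho=1/2$, every such controller has worst-case spacing errors of order at least $N$. The proposed law keeps the spacing errors at $O(N)$ even when all receivers are attacked.

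## I. Introduction

A long platoon with constant spacing needs an absolute reference. With relative measurements alone, disturbances are amplified along the string [3]. Farnam and Sarlette [4] showed that the worst-case spacing error then grows at least linearly with the number of vehicles, even for nonlinear homogeneous controllers with local communication. Reliable absolute information removes this obstruction [5], [6]. GPS supplies such information, but it can be spoofed.

He, Hashemi and Johansson [1] studied platooning with secure relative measurements and one attacked GPS receiver. Their vehicles exchange measurements, run two detectors, and feed a saturated observer into a distributed controller. In [2] they extended the design to a fixed set of at most $b$ attacked receivers, where $b$ is known and each vehicle communicates over a range of at least $b$ vehicles. In both papers the platooning error is shown to be bounded for a given platoon length. Other resilient platoon controllers address false data in the messages between vehicles [7]–[9].

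The designs in [1], [2] obtain their redundancy by radio, which an attacker able to spoof GPS may also be able to jam. They also leave open how the errors must grow with the size of the attack and of the platoon. This paper shows that the redundancy can be obtained from the motion of the vehicles, with a loss of at most a constant factor in the worst case. For vehicles that know a common plan, measure both adjacent gaps, and have no actuator limits, the contributions are the following.

1. We give a control law with no communication and two scalars of memory per vehicle. For any attack density $\rho<1/2$, its speed and spacing errors become $O(b)$, where $b$ bounds the local excess of attacked vehicles over that density. The bound is independent of $N$, the law does not use $b$, and the attack may move arbitrarily fast. Large errors stay within $O(b)$ vehicles and $O(b)$ steps of the attack.
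2. We show that the threshold $1/2$ and the orders of the errors are optimal among all deterministic controllers with a bounded communication speed. When the attack is unrestricted, the same law attains the optimal order $N$ for the spacing error.

Several ingredients have earlier sources. Saturating untrusted data is used in [1], [2], [10], and sign terms with diffusive coupling are used to compute medians in [11]. The square-root switching curve comes from sliding mode control [12]. The splitting of the closed loop into two first-order waves is related to serial consensus [13], and the rate-limited spring resembles rate-type material models [14]. Weighted local energies are a standard tool for damped wave equations. The lower bounds adapt the finite-propagation argument of [4]. The main contribution is the upper bound.

Section II states the problem and Section III gives the control law. Section IV contains the results, Section V gives two examples, and Section VI concludes. The proofs are collected in the Appendix.

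### A. Notations

For $c>0$, $\operatorname{sat}_c(x)=\max\{-c,\min\{x,c\}\}$. For a sequence $\xi=(\xi_i)$, we write $\|\xi\|=\sup_i|\xi_i|$ and $\nabla\xi_i=\xi_{i+1}-\xi_i$. The Euclidean norm is $\|\cdot\|_2$. An interval is a set of consecutive integers. A superscript $+$ denotes the value at the next time step.

## II. Problem Formulation

### A. System model

There are $N\ge2$ vehicles, numbered from the front. As in [2], all of them are controlled and are to follow a reference trajectory at fixed offsets. We assume that every vehicle knows this plan. Time is measured in sampling periods. The deviation $x_i=[s_i,v_i]^T$ of vehicle $i$ from its planned position and speed satisfies

$$x_i(t+1)=\begin{pmatrix}1&1\\0&1\end{pmatrix}x_i(t)+\begin{pmatrix}0\\u_i(t)\end{pmatrix}+n_i(t),\tag{1}$$

where $u_i$ is the input in excess of the planned acceleration. The spacing errors are $e_i=s_{i+1}-s_i$.

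Let $\mathcal N_i=\{i-1,i+1\}\cap\{1,\dots,N\}$. After subtracting the plan, vehicle $i$ has the GPS measurement and the relative measurements

$$[\hat s_i,\hat v_i]^T=x_i+a_i+d_{i,i},\tag{2}$$

$$[\hat s_{i,j},\hat v_{i,j}]^T=x_j-x_i+d_{i,j},\qquad j\in\mathcal N_i,\tag{3}$$

where $a_i$ is the attack signal. In [1], the state of the rear gap is received by radio. Here it is measured by a rear-facing sensor.

**Assumption 1.** For all $i,j,t$, $\|n_i(t)\|_2\le\epsilon$ and $\|d_{i,j}(t)\|_2\le\mu$.

No bound on the initial state is assumed.

### B. Attack model

Let $\mathcal A(t)$ be the set of attacked vehicles at time $t$. The signal $a_i(t)$ is arbitrary for $i\in\mathcal A(t)$ and zero otherwise.

**Assumption 2.** There are $\rho\ge0$ and an integer $b\ge1$ such that, for every $t$ and every interval $I\subseteq\{1,\dots,N\}$,

$$|\mathcal A(t)|\le\rho N,\qquad|\mathcal A(t)\cap I|\le\rho|I|+b.\tag{4}$$

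Any set of at most $b\le\rho N$ vehicles satisfies (4). In particular, the attack in [1] is covered by $\rho=1/3$ and $b=1$. Assumption 2 also allows a number of attacked vehicles proportional to $N$, and it imposes no relation between different times.

### C. Communication of vehicles

To compare with designs that communicate, we say that a controller has *range* $k$ if each $u_i(t)$ is a deterministic function of the measurements taken by vehicles $j$ at times $t'\le t$ with

$$|i-j|\le k(t-t'+1).$$

Such a controller may be nonlinear, may have unlimited memory and message size, and may depend on $i$, $N$, $\rho$ and $b$. Range $0$ means that there is no communication.

**Problem:** Find the values of $\rho$ for which the errors can be bounded independently of $N$, find the best order of the errors in $b$, and attain both with range $0$.

## III. Co-design of Rate Limiter, Saturation, and Controller

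The law has two parameters, $\beta>0$ and $\kappa\in(0,1)$.

### A. Rate limiter design

For each $j\in\mathcal N_i$, vehicle $i$ stores a scalar that follows the measured gap error at a limited rate:

$$r_{i,j}(t+1)=r_{i,j}(t)+\operatorname{sat}_{300\beta}\big(\hat s_{i,j}(t)-r_{i,j}(t)\big),\qquad r_{i,j}(0)=\hat s_{i,j}(0).\tag{5}$$

### B. Saturation design

The GPS reading enters only through the saturated value of

$$\hat\sigma_i=\hat v_i+\kappa\operatorname{sgn}(\hat s_i)\sqrt{\beta|\hat s_i|}.\tag{6}$$

### C. Controller design

The input is

$$u_i=\sum_{j\in\mathcal N_i}\Big(\tfrac12\hat v_{i,j}+\tfrac14\hat s_{i,j}-\tfrac18r_{i,j}\Big)-\operatorname{sat}_\beta(\hat\sigma_i).\tag{7}$$

> **Algorithm 1** (vehicle $i$, time $t$)
> 1. Read the measurements (2) and (3).
> 2. Apply the input (6)–(7).
> 3. Update the stored scalars by (5).

Each receiver exerts a force of at most $\beta$, and the relative feedback transmits these forces along the platoon. The attack-free receivers therefore prevail when nearby vehicles move together. The difficulty is that an attacker can excite short waves, in which the attacked vehicles move fast while the others barely move. The rate limiter dissipates these waves using relative measurements only. The square root in (6) matches the scaling $v\sim b$, $s\sim b^2$, which lets one law serve every $b$.

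## IV. Algorithm Performance

Fix $\rho\in[0,1/2)$ and choose $\beta>0$ with

$$\beta\ge\frac{15(\epsilon+\mu)}{1-2\rho}.\tag{8}$$

We measure the size of the error by

$$\Xi(t)=\max\Big\{\|v(t)\|/\beta,\ \|e(t)\|/\beta,\ \sqrt{\|s(t)\|/\beta}\Big\}.$$

The first theorem is the main result.

**Theorem 1.** For every $\rho\in[0,1/2)$ there are $\kappa\in(0,1)$ and $C>0$, depending only on $\rho$, with the following property. Consider the system (1)–(3) under Assumptions 1–2, and Algorithm 1 with (8). For all $N$, all $b$ and all initial states,

$$\Xi(t)\le C(\Xi(0)+b)\quad\text{for all }t\ge0.$$

Moreover, for all $t\ge C\,\Xi(0)$ and all $i$,

$$|e_i(t)|\le C\beta b,\qquad|v_i(t)|\le C\beta b,\qquad|s_i(t)|\le C\beta b^2.\tag{9}$$

*Proof.* See Appendix B.

The damage is also confined in space and time.

**Corollary 1.** Under the conditions of Theorem 1, there is $C'$, depending only on $\rho$, such that the following holds. If $t\ge C'(\Xi(0)+b)$ and no vehicle $j$ with $|j-i|\le C'b$ was attacked during $[t-C'b,t]$, then $|s_i(t)|$, $|v_i(t)|$ and $|e_i(t)|$ are at most $C'\beta$.

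*Proof.* See Appendix B.

If the attack violates Assumption 2, the platoon may leave its plan, but the relative errors remain bounded.

**Theorem 2.** Let Assumption 1 hold, let $\beta$ and $\kappa$ be as in Theorem 1, and let the attacked sets be arbitrary. There is $C$, depending only on $\rho$, such that for $t\ge C\,\Xi(0)$ and all $i,j$,

$$|e_i(t)|\le C\beta N,\qquad|v_i(t)-v_j(t)|\le C\beta N.$$

*Proof.* See Appendix B.

We now turn to the limits on all controllers. For a given controller and initial state, let $\gamma_e$, $\gamma_v$ and $\gamma_s$ be the suprema of $\limsup_t\|e(t)\|$, $\limsup_t\|v(t)\|$ and $\limsup_t\|s(t)\|$ over all noises and attacks allowed by Assumptions 1–2.

**Theorem 3.** Consider any controller of range $k$, and let $c=1/(64(k+1)^2)$.

1. If $\rho<1/2$ and $4(k+1)\le b\le\rho N$, then
$$\gamma_e\ge c\epsilon b,\qquad\gamma_v\ge c\epsilon b,\qquad\gamma_s\ge c\epsilon b^2.$$
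This holds even if the attacked set is fixed and known to the controller.
2. If $\rho=1/2$, $b=1$ and $N\ge8(k+1)$, the same bounds hold with $\lfloor N/2\rfloor$ in place of $b$.

*Proof.* See Appendix C.

Thus, for $\epsilon>0$, errors bounded independently of $N$ are attainable exactly when $\rho<1/2$. For fixed $\rho$, $\epsilon$, $\mu$ and $k$, communication and attack detection improve the worst-case errors of Algorithm 1, with equality in (8), by at most a constant factor.

## V. Examples

The examples are analytical consequences of Section IV.

*A moving spoofer.* Suppose that a transmitter captures $b\le N/3$ consecutive vehicles and moves along the platoon in any manner. Take $\rho=1/3$. After the initial transient, the spacing errors are $O(b)$. They return to $O(1)$ at any vehicle from which the transmitter has stayed more than $C'b$ vehicles away for $C'b$ steps.

*Randomly compromised receivers.* Suppose that each receiver is permanently compromised with probability $\pi<\rho<1/2$, independently of the others. By Hoeffding's inequality, a given interval violates (4) with probability at most $e^{-8(\rho-\pi)b}$. There are at most $N^2$ intervals. Hence Assumption 2 holds with $b=\lceil3\log N/(8(\rho-\pi))\rceil$, except with probability at most $N^{-1}+e^{-2(\rho-\pi)^2N}$. The spacing errors then become $O(\log N)$, although about $\pi N$ receivers are attacked. The condition in [2] would require a communication range proportional to $N$.

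## VI. Conclusion

With a known plan and secure measurements of both adjacent gaps, a platoon of double integrators needs no communication to withstand GPS attacks of any density below one half. One local law attains this threshold and the optimal orders of the errors, without knowing the size or the location of the attack. The constants given by the proof are large and have not been optimized. Actuator limits, actuator lag and attacks on the relative sensors are not covered.

## Appendix

### A. Derivation of the closed-loop equations

Rescale lengths so that $\beta=1$. Put $K=300$, $\delta=(1-2\rho)/3$ and $\varphi(s)=\kappa\operatorname{sgn}(s)\sqrt{|s|}$. Then $5(\epsilon+\mu)\le\delta\le1/3$ and $|\varphi(x)-\varphi(y)|\le\kappa\sqrt{2|x-y|}$. We make three reductions.

First, add the position component of $n_i(t)$ to $v_i(t)$, and keep the name $v_i$. Then $s^+=s+v$. The noise in the speed equation is now at most $3\epsilon$, and the errors of the relative and absolute speed measurements are at most $\mu+2\epsilon$ and $\mu+\epsilon$.

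Second, define $r_i(0)=e_i(0)$ and $r_i^+=r_i+\operatorname{sat}_K(e_i-r_i)$. This update is the median of $r_i-K$, $e_i$ and $r_i+K$, so it is nonexpansive in the maximum norm of $(r_i,e_i)$. Hence $r_{i,i+1}$ and $-r_{i+1,i}$ stay within $\mu$ of $r_i$.

Third, extend $s$, $v$, the forces and the attacked set to $\mathbb Z$ by the reflection $i\mapsto1-i$ and period $2N$. Extend $r$ in the same way as $e=\nabla s$. Both vanish at multiples of $N$, which accounts for the missing neighbors.

The closed loop on $\mathbb Z$ is then

$$s^+=s+v,\qquad v_i^+=v_i+F_i-F_{i-1}+f_i,\qquad r^+=r+g,\tag{10}$$

where

$$e=\nabla s,\quad z=e-r,\quad g=\operatorname{sat}_K(z),\quad\tau=e-\tfrac12r,\quad F=\tfrac12\nabla v+\tfrac14\tau.$$

The force satisfies

$$|f_i+\operatorname{sat}_1(\hat\sigma_i)|\le5\epsilon+2\mu\le\delta.\tag{11}$$

With $\sigma=v+\varphi(s)$, an attack-free vehicle has $|\hat\sigma_i-\sigma_i|\le\epsilon+\mu+\sqrt{2\mu}\le1$.

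Define

$$p_i=v_i+\tfrac12\tau_{i-1},\qquad q_i=v_i-\tfrac12\tau_i,\qquad\omega_i=\tau_i-\tau_{i-1},$$

and the averages $(P\xi)_i=(\xi_i+\xi_{i+1})/2$ and $(Q\xi)_i=(\xi_i+\xi_{i-1})/2$. Since $\tau^+=\tau+\nabla v-g/2$, substitution in (10) gives

$$p_i^+=(Pp)_i+f_i-\tfrac14g_{i-1},\qquad q_i^+=(Qq)_i+f_i+\tfrac14g_i.\tag{12}$$

We also use the identities

$$\begin{gathered}2v=p+q+\tfrac12\omega,\qquad\tau=p-q+\tfrac12\omega=z+\tfrac12r,\qquad\nabla v=\nabla p-\tfrac12\omega,\\ p_{i+1}+q_i=v_i+v_{i+1},\qquad p_{i+1}-q_i=\tau_i+\nabla v_i=\tau_i^++\tfrac12g_i.\end{gathered}\tag{13}$$

Finally, let $X=\max\{\|v\|,\|e\|,\|r\|,\sqrt{\|s\|}\}$. Then $X(0)\le\Xi(0)+1$ and $\Xi(t)\le X(t)+1$.

### B. Proofs of Theorems 1–2 and Corollary 1

All three follow from the next proposition, which is proved in Appendix E.

**Proposition 1.** For each $\delta\in(0,1/3]$ there are $\kappa\in(0,1)$ and $C_1$ with the following property. Let $h\ge1$ be an integer, and consider a spatially periodic solution of (10) with $\|f\|\le3$. Suppose that, at every time and for every interval $I$ of length $h$,

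$$\sum_{i\in I}\big(f_i\sigma_i+\delta|\sigma_i|\big)\le\frac4h\sum_{i,l\in I}|v_i-v_l|+4h\Big(1+\kappa\sqrt{h\|e\|}\Big).\tag{14}$$

Then $X(t)\le C_1(X(0)+h)$ for all $t$, and $X(t)\le C_1h$ for $t\ge C_1X(0)$.

*Proof of Theorem 1.* Let $h=\lceil4b/\delta\rceil$. By (11), an attack-free vehicle with $|\sigma_i|\ge2$ has $f_i\sigma_i\le-(1-\delta)|\sigma_i|$, and every vehicle has $|f_i|\le1+\delta$. Hence

$$f_i\sigma_i\le-(1-\delta)|\sigma_i|+2|\sigma_i|\,\mathbb I_{i\in\mathcal A}+4.$$

An interval $I\subset\mathbb Z$ of length $h$ consists of whole copies of the platoon and at most two partial copies. So $|\mathcal A\cap I|\le\rho h+2b\le(\rho+\delta/2)h$. Average the inequality $|\sigma_i|\le|\sigma_l|+|\sigma_i-\sigma_l|$ over $l\in I$, and sum over $i\in\mathcal A\cap I$. This gives

$$\sum_{i\in\mathcal A\cap I}|\sigma_i|\le\Big(\rho+\frac\delta2\Big)\sum_{l\in I}|\sigma_l|+\frac1h\sum_{i,l\in I}|v_i-v_l|+h\kappa\sqrt{2h\|e\|}.$$

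Since $1-2\delta-2\rho=\delta$, condition (14) holds. The first bound of Proposition 1 gives the first claim, and also (9) when $\Xi(0)\le1$. When $\Xi(0)>1$, we have $X(0)\le2\,\Xi(0)$, and the second bound gives (9). ∎

*Proof of Corollary 1.* Let $h$ be as above and $m=\lceil C_1^2h\rceil$. If $C'$ is large, then $X(t-m)\le C_1h$. Consider a second trajectory with the same initial state, noises and attack, except that the attack is removed from time $t-m$ on. From that time it satisfies (14) with $h_0=\lceil4/\delta\rceil$ in place of $h$. By Proposition 1, it has $X(t)\le C_1h_0$.

In one step, a vehicle is influenced only by its own GPS and its two neighbors. If $C'b\ge m+1$, the two trajectories therefore agree at vehicles $i$ and $i+1$ at time $t$. ∎

*Proof of Theorem 2.* Subtract from $s$, $v$ and $f$ their averages over the platoon. The result again solves (10), with the same $e$ and $r$, with $\|f\|\le8/3$, and with $X(0)$ at most doubled. Define $\sigma$ from the new variables and take $h=2N$.

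On every interval $I$ of length $h$, the new $v$ and $s$ have mean zero. Thus, for $i\in I$,

$$|v_i|\le\frac1h\sum_{l\in I}|v_i-v_l|,\qquad|\varphi(s_i)|\le\kappa\sqrt{h\|e\|}.$$

Since $f_i\sigma_i+\delta|\sigma_i|\le3|\sigma_i|$, condition (14) holds. Apply Proposition 1 as before. ∎

### C. Proof of Theorem 3

For part 1, let $n=b$, $J_0=\emptyset$ and $J_1=\{1,\dots,n\}$. For part 2, let $n=\lfloor N/2\rfloor$, and let $J_0$ and $J_1$ be the odd and even elements of $\{1,\dots,n\}$. In both cases $2n\le N$, and each of $J_0,J_1$ satisfies (4).

Fix any past, and count time from the present. Let $W(t)=\epsilon[t(t-1)/2,\,t]^T$, which is the response of (1) to the constant noise $[0,\epsilon]^T$. Consider two continuations without measurement noise.

- In the first, there is no process noise, and $a_j=W$ for $j\in J_0$.
- In the second, $n_j=[0,\epsilon]^T$ for $j\le n$, and $a_j=-W$ for $j\in J_1$.

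All other noises and attack signals are zero. While a vehicle has applied the same inputs in both continuations, its states differ by $W$ if its label is at most $n$, and by zero otherwise. Its GPS readings then agree.

Let $D(j)$ be the distance from $j$ to $\{n,n+1\}$. All measurements of a vehicle $j$ with $D(j)\ge1$ agree as long as the earlier inputs of $j$ and its neighbors agree. Induction on $t$, using the definition of range $k$, now shows two facts:

- the measurements of $j$ at time $t$ agree if $D(j)>(k+1)t$;
- the inputs of $i$ at time $t$ agree if $D(i)>(k+1)t+k$.

Let $m=\lfloor(n-1)/(k+1)\rfloor$, so that $m-1\ge n/(4(k+1))$. At time $m$, the states of vehicle $n-(k+1)m$ differ by $W(m)$, while those of vehicle $n+1+(k+1)m$ agree. At most $3(k+1)m$ gaps separate these vehicles. Hence each of the inequalities

$$\|e(m)\|\ge\frac{\epsilon(m-1)}{12(k+1)},\qquad\|v(m)\|\ge\frac{\epsilon m}2,\qquad\|s(m)\|\ge\frac{\epsilon m(m-1)}4$$

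holds in at least one continuation. For a given one of the three, choose such a continuation and repeat the construction from time $m$. The inequality then holds infinitely often, which gives the stated bounds. In part 1, only the fixed set $\{1,\dots,b\}$ is ever attacked. ∎

### D. Useful lemmas

We work under the hypotheses of Proposition 1. The constants in $O(\cdot)$ are absolute. The constants $c,C$ depend only on $\delta$, and not on $\kappa$, $h$ or $R$.

Let $\alpha\in(0,1/4]$ be a constant depending only on $\delta$, to be fixed in Lemma 1. Assume $\kappa\le\min\{\alpha,\delta/2\}$. Take a scale $R\ge h/\kappa^2$ and put $L=R/\alpha$, so that $L\ge4h$.

For a center $i_0\in\mathbb Z$, let $\psi_i$ be proportional to $e^{-|i-i_0|/L}$ with $\sum_i\psi_i=1$. Write $\langle\xi\rangle=\sum_i\psi_i\xi_i$. For $|k|\le2h$,

$$\psi_{i+k}\le2\psi_i,\qquad|\psi_{i+k}-\psi_i|\le2|k|\psi_i/L.\tag{15}$$

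Let $U=\langle p^2+q^2+r^2+|s|\rangle$. Lemma 1 bounds this local average while $X\le R$. Lemmas 2 and 3 turn a bound on the local averages back into a bound on $X$.

**Lemma 1.** Let $t\ge t_0$, and suppose that $X\le R$ at time $t_0$ and on $[t_0,t)$. Then, for every center,

$$U(t)\le C\big(X(t_0)^2+\kappa R^2\big).$$

If also $t\ge t_0+CR/\kappa^2$, then $U(t)\le C\kappa R^2$.

*Proof.* Let $\chi(s)=\operatorname{sgn}(s)\min\{\kappa\sqrt{|s|},|s|/L\}$. This function is $(1/L)$-Lipschitz and has slope at least $\kappa/(2R)$ on $[-R^2,R^2]$. It satisfies $|\chi|\le|\varphi|$ and $|\chi-\varphi|\le\kappa^2L$. We abbreviate $\chi(s_i)$ and $\varphi(s_i)$ to $\chi_i$ and $\varphi_i$.

Define $E=E_1+E_2+E_3$ by

$$E_1=\Big\langle\frac{p^2+q^2}4+\frac{r^2}{32}+\frac{\omega^2}{64}\Big\rangle,\qquad E_2=\langle v\chi\rangle,\qquad E_3=\frac\delta2\langle|s|\rangle.$$

We have $|v\chi|\le\kappa(v^2+|s|)/2$ and $v^2\le p^2+q^2+\omega^2/8$. Therefore, at all times,

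$$cU\le E\le C\langle v^2+e^2+z^2+|s|\rangle.\tag{16}$$

Put $Z=\langle|z|\rangle$ and

$$G^2=\sum_i\psi_i\big((\nabla p_i)^2+(\nabla q_{i-1})^2+\omega_i^2\big).$$

By (13) and (15), the averages of $|\nabla p|$, $|\nabla q|$, $|\nabla v|$ and $|\omega|$, and of their shifts by at most $2h$, are $O(G)$. In Steps 1–3 we consider a time at which $X\le R$.

*Step 1: the wave energy.* The identity $(Pp)_i^2=(p_i^2+p_{i+1}^2)/2-(\nabla p_i)^2/4$ and its analogue for $Qq$ give

$$\langle(Pp)^2+(Qq)^2\rangle-\langle p^2+q^2\rangle=-\frac14\sum_i\psi_i\big((\nabla p_i)^2+(\nabla q_{i-1})^2\big)+\frac12\sum_i\nabla\psi_i\,(q_i^2-p_{i+1}^2).$$

By (13), $|q_i^2-p_{i+1}^2|\le4R(|v_i|+|v_{i+1}|)$. So the last sum is $O(\alpha)\langle|v|\rangle$.

The source terms in (12) are $O(1)$. Their products with $Pp$ and $Qq$ contribute to $E_1^+$ the amount

$$\frac12\langle f(Pp+Qq)\rangle-\frac18\sum_ig_i\big(\psi_{i+1}(Pp)_{i+1}-\psi_i(Qq)_i\big)=\langle fv\rangle-\frac18\langle g\tau\rangle+O(G+1).$$

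Here we replaced $\psi_{i+1}$ by $\psi_i$, at a cost of $O(R/L)$, and used

$$\begin{aligned}\tfrac12(Pp+Qq)_i&=v_i+\tfrac14(\nabla v_i-\nabla v_{i-1}),\\(Pp)_{i+1}-(Qq)_i&=\tau_i+\nabla v_i+\tfrac12(\nabla p_{i+1}+\nabla q_{i-1}).\end{aligned}$$

The term $r^2/32$ increases by $gr/16+O(1)$, and

$$-\tfrac18g\tau+\tfrac1{16}gr=-\tfrac18gz\le-\tfrac K8|z|+O(1).$$

Finally, (13) gives $\omega_i^+=\nabla p_i-\nabla q_{i-1}+O(1)$, so $(\omega_i^+)^2\le3(\nabla p_i)^2+3(\nabla q_{i-1})^2+O(1)$. Collecting terms,

$$E_1^+-E_1\le\langle fv\rangle-\frac K8Z-\frac{G^2}{64}+O\big(\alpha\langle|v|\rangle+G+1\big).\tag{17}$$

*Step 2: the position terms.* Summation by parts gives

$$E_2^+-E_2=\langle v^+(\chi^+-\chi)\rangle+\langle f\chi\rangle-\langle F\,\nabla\chi\rangle-\sum_iF_i\chi_{i+1}\nabla\psi_i.$$

Since $v^+$ and $F$ are $O(R)$, the first and last terms are $O(\alpha)\langle|v|+|\varphi|\rangle$. For the third, note that $F=(e+z)/8+\nabla v/2$, that $e\nabla\chi\ge\kappa e^2/(2R)$, and that $|\nabla\chi|\le\alpha$. Hence

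$$E_2^+-E_2\le\langle f\varphi\rangle+3\kappa^2L-\frac\kappa{16R}\langle e^2\rangle+O(\alpha)\big(\langle|v|+|\varphi|\rangle+Z+G\big).\tag{18}$$

Also $s^+=s-\varphi+\sigma$ and $|s-\varphi|\le|s|-|\varphi|+\kappa^2/2$. Thus

$$E_3^+-E_3\le\frac\delta2\langle|\sigma|-|\varphi|\rangle+1.\tag{19}$$

*Step 3: the work of the forces.* Apply (14) to $\{j,\dots,j+h-1\}$, multiply by $\psi_j/h$, and sum over $j$. By (15) and $\|\sigma\|\le2R$, the left side differs from $\langle f\sigma+\delta|\sigma|\rangle$ by $O(h)$. Since $1\le h\le\kappa^2R$, we obtain

$$\langle f\sigma\rangle\le-\delta\langle|\sigma|\rangle+\frac{16}h\sum_{k=1}^hV_k+O(\kappa^2R),\qquad V_k=\sum_i\psi_i|v_{i+k}-v_i|.\tag{20}$$

*Step 4: speed differences are controlled by $Z$.* Fix $1\le k\le h$ and let $l=\lfloor k/2\rfloor$. By (12), $p(t+2l)=P^{2l}p(t)+O(h)$. The operator $P^{2l}$ averages over a binomial shift in $[0,2l]$, which has mean $l$ and mean absolute deviation at most $\sqrt l$. The same holds for $Q^{2l}$ in the opposite direction. Therefore

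$$\sum_i\psi_i\Big(|p_i(t+2l)-p_{i+l}(t)|+|q_i(t+2l)-q_{i-l}(t)|\Big)=O\big(h+\sqrt h\,G(t)\big).$$

Write $\approx$ for equality up to an error whose weighted mean absolute value is $O(\Gamma)$, where

$$\Gamma=h+\sqrt h\,\big(G(t-2l)+G(t)+G(t+2l)\big).$$

Using the preceding estimate at times $t$ and $t-2l$, together with (13) and (15), we get

$$\begin{aligned}2\big(v_{i+l}(t)-v_{i-l}(t)\big)&\approx(p+q)_{i+l}(t)-(p+q)_{i-l}(t)\\&\approx(p-q)_i(t+2l)-(p-q)_i(t-2l)\\&\approx z_i(t+2l)-z_i(t-2l).\end{aligned}$$

The last line holds because $r$ changes by at most $K$ per step. Shifting the weight by $l$ costs a factor of at most $2$, and an odd $k$ adds one term $|\nabla v|$. Hence

$$V_k(t)\le Z(t+2l)+Z(t-2l)+O(\Gamma).\tag{21}$$

Now let $X\le R$ on $[t_1,t_2)$. Use $V_k\le2R$ at the first and last $h$ times of this range, and (21) at the others. This gives

$$\sum_{t'=t_1}^{t_2-1}\frac{16}h\sum_{k=1}^hV_k(t')\le\sum_{t'=t_1}^{t_2-1}\Big(32Z(t')+O\big(h+\sqrt h\,G(t')\big)\Big)+O(hR).\tag{22}$$

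*Step 5: summation in time.* Add (17)–(19), insert (20), sum over $[t_1,t_2)$, and use (22). We have $|v|\le|\sigma|+|\varphi|$ and $K/8=37.5$. We can therefore fix $\alpha$, depending only on $\delta$, so that the total coefficient of $\langle|\sigma|+|\varphi|\rangle$ is at most $-\delta/4$ and that of $Z$ is at most $-1$. The terms in $G$ satisfy $-G^2/64+O(\sqrt h\,G)\le O(h)$.

Next, $v^2\le R(|\sigma|+|\varphi|)$, $z^2\le2R|z|$ and $|s|\le R|\varphi|/\kappa$. So (16) gives

$$\frac\delta4\langle|\sigma|+|\varphi|\rangle+Z+\frac\kappa{16R}\langle e^2\rangle\ge\frac{c\kappa}RE.$$

Consequently, for some $B>0$ depending only on $\delta$,

$$E(t_2)+\frac{c\kappa}R\sum_{t'=t_1}^{t_2-1}E(t')\le E(t_1)+B\kappa^2R\,(R+t_2-t_1).\tag{23}$$

Call a time *good* if $E\le2B\kappa R^2/c$. Let $t_1$ be the last good time in $[t_0,t)$, or $t_0$ if there is none. Then (23) gives $E(t)\le E(t_1)+B\kappa^2R(R+1)$. Since $E(t_0)\le CX(t_0)^2$, the first claim follows.

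If there is no good time, then (23) gives $0\le E(t_0)+B\kappa^2R(R-(t-t_0))$. This forces $t-t_0<CR/\kappa^2$ for a suitable $C$, and the second claim follows. ∎

Let $H=\max\{\|p\|,\|q\|\}$. The next lemma says that a tall peak of small mass decays, whatever the GPS forces are.

**Lemma 2.** There are absolute constants $c_0\in(0,1)$ and $C_0\ge3/c_0$ with the following property. Let $M\ge\max\{H(t),C_0\}$. Suppose that, at time $t$,

$$\sum_{i\in I}(|p_i|+|q_i|+|r_i|)\le M^2/C_0$$

for every interval with $|I|\le M$. Put $m=\lfloor c_0M\rfloor$. Then $H\le2M$ on $[t,t+m]$, and $H(t+m)\le M-m$.

*Proof.* Take $t=0$. The source terms in (12) are at most $3+K/4=78$ in absolute value. For $c_0\le1/78$, we thus have $H\le M':=M+78m\le2M$ on $[0,m]$.

The equations (10) are invariant under a change of sign, and under reflection, which exchanges $p$ and $q$. So it suffices to rule out $p_i(m)>M-m$. Suppose this inequality holds. By (12), for $0\le k\le m$,

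$$\big(P^{m-k}(M'-p(k))\big)_i\le M'-p_i(m)+78m=O(m).\tag{24}$$

For $1\le k<m$, define

$$Y_l(k)=\big(M'-p_l(k-1)\big)+|q_{l-1}(k-1)|+|r_{l-1}(k)|\ge0.$$

By (13), $z_{l-1}(k)\ge M-Y_l(k)-K/2$. Take $C_0\ge3K$. Then $g_{l-1}(k)=K$ whenever $Y_l(k)\le M/2$. In all cases, therefore, $g_{l-1}(k)\ge K(1-4Y_l(k)/M)$. Iterating (12), with $g\ge-K$ at time $0$, gives

$$p_i(m)\le M+3m-75(m-2)+\frac KM\sum_{k=1}^{m-1}\big(P^{m-1-k}Y(k)\big)_i.\tag{25}$$

We bound the contributions of the three parts of $Y$ to the sum.

1. For $\xi\ge0$ we have $\xi\le4P^2\xi$. By (24) at time $k-1$, the first part contributes $O(m^2)$.
2. We have $|q(k-1)|\le Q^{k-1}|q(0)|+O(m)$ and $(Q\xi)_l=(P\xi)_{l-1}$. The second part thus contributes at most $\sum_{k=1}^{m-1}(P^{m-2}|q(0)|)_{i-k}+O(m^2)$. This sum is an average of sums of $|q(0)|$ over intervals of length $m-1$, so it is at most $M^2/C_0$.
3. We have $|r(k)|\le|r(0)|+O(m)$, and $\sum_{j\ge l}2^{-j}\binom jl=2$ for each $l\ge0$. At most $m$ consecutive sites are involved. So the third part contributes at most $2M^2/C_0+O(m^2)$.

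The last term of (25) is therefore $O(c_0m+M/C_0)$. It is at most $m$ if we choose first $c_0$ small and then $C_0$ large. Since $m\ge3$, we get $p_i(m)\le M-71m+150\le M-m$, a contradiction. ∎

**Lemma 3.** There is $\eta_0>0$, depending only on $\delta$, such that the following holds. Let $1/R\le\eta\le\eta_0$ and $X(t_0)\le R$. Suppose that $U\le\eta^4R^2$ on $[t_0,t]$ for every center. Then

$$X(t)\le C(X(t_0)+\eta R).$$

If also $t\ge t_0+CR$, then $X(t)\le C\eta R$.

*Proof.* If $|I|\le L$ and the center lies in $I$, then $\psi_i\ge1/(9L)$ on $I$. By the Cauchy–Schwarz inequality, throughout $[t_0,t]$,

$$\sum_{i\in I}(|p_i|+|q_i|+|r_i|)\le C\eta^2R^2,\qquad\sum_{i\in I}|s_i|\le C\eta^4R^3.\tag{26}$$

Hence there is $M_*=C\eta R$ such that Lemma 2 applies, at any of these times, to any $M\in[M_*,L]$ with $M\ge H$. Choose $\eta_0\le1$ so that $M_*\le L$. Note that $H(t_0)\le2X(t_0)\le L$.

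Apply Lemma 2 repeatedly, starting from $M=\max\{H(t_0),M_*\}$ and replacing $M$ by $\max\{M-m,M_*\}$ after each $m$ steps. This shows that $H\le2\max\{H(t_0),M_*\}$ on $[t_0,t]$, and that $H\le2M_*$ from time $t_0+2R$ on.

By (13), $\|\tau^+\|\le2H+K/2$. If $|r_i|\ge2|\tau_i|+2K$, then $z_i=\tau_i-r_i/2$ has magnitude at least $K$ and sign opposite to $r_i$, so $|r_i^+|=|r_i|-K$. In any case, $r_i^+$ lies between $r_i$ and $e_i=\tau_i+r_i/2$. Thus

$$\|r^+\|\le\max\{\|r\|-K,\ 2\|\tau\|+2K\}.$$

This proves both claimed bounds for $\tau$ and $r$. They follow for $e=\tau+r/2$ and $v=q+\tau/2$.

Finally, use (26) on an interval of length $\lceil\eta R\rceil$ containing $i$. It gives $|s_i|\le C\eta^3R^2+\eta R\|e\|$, so $\sqrt{\|s\|}\le C(\eta R+\|e\|)$. ∎

### E. Proof of Proposition 1

We choose $\vartheta\in(0,1)$ and then $\kappa\le\vartheta^2$, both depending only on $\delta$, such that the following holds for every $R\ge h/\kappa^2$:

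$$X(t_0)\le\vartheta R\ \Longrightarrow\ \begin{cases}X(t)\le R&\text{for all }t\ge t_0,\\X(t)\le\vartheta R/2&\text{for all }t\ge t_0+CR/\kappa^2.\end{cases}\tag{27}$$

For the first conclusion, suppose that $X\le R$ on $[t_0,t)$. Lemma 1 gives $U\le C\vartheta^2R^2$ on $[t_0,t]$. Lemma 3, with $\eta$ a constant multiple of $\sqrt\vartheta$, then gives $X(t)\le C\sqrt\vartheta\,R$. Fix $\vartheta$ so small that $\eta\le\eta_0$ and this bound is at most $R$. Induction on $t$ proves the first conclusion.

Lemma 1 now applies at all later times. It gives $U\le C\kappa R^2$ from time $t_0+CR/\kappa^2$ on. Apply Lemma 3 from that time, with $\eta$ a constant multiple of $\kappa^{1/4}$. After $CR$ further steps, $X\le C\kappa^{1/4}R$. Fix $\kappa$ so small that $\eta\le\eta_0$ and this bound is at most $\vartheta R/2$. In both applications we may take $\eta\ge\kappa^{1/4}\ge1/R$. This proves (27).

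Let $R_*=h/\kappa^2$ and $R_0=\max\{X(0)/\vartheta,R_*\}$. By (27), $X(t)\le R_0$ for all $t$, which is the first bound of the proposition. If $R_0=R_*$, it is also the second.

Otherwise, apply (27) successively at the scales $R_{j+1}=\max\{R_j/2,R_*\}$ until $R_*$ is reached. The waiting times form a geometric series with sum at most $CX(0)/(\vartheta\kappa^2)$. At the end of this time $X\le\vartheta R_*$, and hence $X\le R_*$ from then on. ∎
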